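# A Square-Root Law for Linear Analog Computation with Noisy Memristors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a linear analog circuit can perform vector–matrix multiplication (VMM) when its memristors suffer independent additive write errors. The circuit may have any depth and any feedback loops. Its fixed linear periphery is exact, each memristor is written without read-back and acts once per product, and the noise has a bounded density and is bounded below. Consider $m\times n$ matrices, $m\le n$, of rank $r$, with prescribed singular values of polynomially bounded ratio. At a fixed noise level, a relative root-mean-square error $e^{-B}$ takes $\Theta(nrB^2)$ memristors once $B$ exceeds a constant multiple of $\ln n\ln\ln n$. In this range the least error attainable with $N$ memristors is $\exp(-\Theta(\sqrt{N/(nr)}))$. The converse exceeds the information-theoretic bound by a factor of order $B$. For the harmonic singular-value profile with rank $\Theta(n^\alpha)$ and $n^2$ memristors, the optimal normalized squared error is $\exp(-\Theta(n^{(1-\alpha)/2}))$ for $0<\alpha<1$ and $\Theta(1/n)$ for $\alpha=1$.

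## 1. Introduction

A memristor crossbar stores a matrix as an array of conductances and multiplies by it in one physical step. Its accuracy is limited by the precision with which conductances can be written. A designer with spare devices can trade them for accuracy, and the basic question is the best possible rate of exchange.

Lu, Frey, Draper and Zhu [1] showed that rearranging the devices helps. They factor a low-rank approximation of the target, replicate both factors, and average after each of two serial steps. For $n\times n$ matrices of rank $\Theta(n^\alpha)$ with singular values $\lambda/i$, $\lambda=\Theta(n)$, this lowers the error from order $n^2$ to $\mathcal O(n^{\max\{3/2,\,2-\alpha\}})$, up to a logarithmic factor. Conductance scaling and power are treated in [2]. Bit slicing [3, 4] and the limits of particular crossbar designs [5] have also been analyzed. All these works concern specified architectures. Stronger protection is available from nonlinear decoding [6, 7] or from measuring the written values and compensating for them [8]. To our knowledge, it was not known what is possible when the signal path stays linear and nothing is read back.

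We answer this question up to constant factors in the high-precision regime. Let $\mu$ be the resolution of one device in nats, and let $e^{-B}\sigma_1$ be the required root-mean-square Frobenius error. In the model of Section 2, the least number of memristors is

$$
N^\star=\Theta\!\left(nr\,\frac{B^2}{\mu}\right)
\quad\text{whenever}\quad
B\ge C\Big(\mu+\ln n\cdot\ln\ln 8n+\ln\frac{\sigma_1}{\sigma_r}\Big).
\tag{1}
$$

Counting information gives only the lower bound $\Omega(nrB/\mu)$, and averaging needs a number of devices exponential in $B$. Linear circuits can thus do far better than averaging, but they cannot keep the number of devices per bit of precision bounded.

The scheme attaining (1) combines the two-step factorization of [1] and bit slicing with two classical ideas: series chains of unreliable elements [9] and negative feedback [10]. Our main contribution is the converse, Theorem 3. It shows that every matrix that a circuit realizes accurately is close to a small Schur complement of one fixed reference matrix. The proof uses fractional moments in the style of [11], maximum-volume pivoting [12], and a variant of the sampling lemma of [13].

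The model is static, so settling time and signal range are not addressed. The converse covers loop-free circuits, but we do not know whether they can attain (1). We also leave open the law for $B$ below the threshold in (1), apart from the harmonic case in Section 5.

## 2. System Model

### 2.1. VMM on linear memristor circuits

The task is to compute $\mathbf c=\mathbf{bA}$, where $\mathbf b\in\mathbb R^{1\times m}$, $m\le n$ and $n\ge2$. Vectors are rows. The target $\mathbf A$ belongs to the class $\mathcal A$ of all $m\times n$ matrices whose nonzero singular values are given numbers $\sigma_1\ge\dots\ge\sigma_r>0$.

A *linear circuit* with $N\ge2$ memristors of conductances $\mathbf w=(w_1,\dots,w_N)$ is a system

$$
\mathbf x=\mathbf b\mathbf X_0+\mathbf y\mathbf K_0,\qquad
\mathbf y=\mathbf x\mathbf W,\qquad
\mathbf c'=\mathbf b\mathbf D+\mathbf y\mathbf Y_0,
\tag{2}
$$

where $\mathbf W=\mathsf{diag}(\mathbf w-\mathbf w^0)$. The real matrices $\mathbf X_0,\mathbf K_0,\mathbf Y_0,\mathbf D$ and the vector $\mathbf w^0$ form the *periphery*. They are arbitrary and may depend on $\mathcal A$ and on the noise law, but not on $\mathbf A$.

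Every network of memristors and exact linear elements whose equations are nonsingular at some setting $\mathbf w^0$ has this form. The vector $\mathbf x$ holds the voltages across the memristors, and $\mathbf y$ holds their currents in excess of those through $\mathbf w^0$. Differential pairs, replication, bit slicing, cascades and closed loops are all included. The output is $\mathbf c'=\mathbf b\mathbf F(\mathbf w)$, where

$$
\mathbf F(\mathbf w)=\mathbf D+\mathbf X_0(\mathbf I-\mathbf W\mathbf K_0)^{-1}\mathbf W\mathbf Y_0 .
$$

### 2.2. Write noise and computation error

Given $\mathbf A$, the programmer chooses target conductances $\mathbf g$ subject to the magnitude constraint of [1], normalized as $\sum_j g_j^2\le N$. The written values are

$$
w_j=g_j+\sigma_eZ_j,\qquad 0<\sigma_e\le1 .
$$

The $Z_j$ are independent copies of a random variable $Z$ with zero mean, unit variance and bounded density. We assume $Z\ge-z_0$ for some constant $z_0$, as for uniform or truncated Gaussian noise. This last assumption is needed only for the upper bounds, and Gaussian noise is treated after Theorem 9.

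Put $\mu=\ln(e/\sigma_e)\ge1$. Positive constants $c,C,C_0,C_1,\dots$ depend only on the law of $Z$, and $c,C$ may change between occurrences. Fix $\phi\ge1$ that bounds the density of $\sigma_eZ$ and satisfies $\ln\phi\le C\mu$.

For an independent zero-mean input with covariance $\sigma_b^2\mathbf I$, the computation error is

$$
\mathcal E=\mathbb E\|\mathbf c'-\mathbf c\|^2=\sigma_b^2\,\mathbb E\|\mathbf F(\mathbf w)-\mathbf A\|_{\mathsf F}^2 .
$$

Let $\mathcal E^\star(N)=\inf_{\text{circuit}}\sup_{\mathbf A\in\mathcal A}\inf_{\mathbf g}\mathcal E$. Let $N^\star(\epsilon)$ be the least $N$ for which one circuit attains $\mathcal E\le\sigma_b^2\epsilon^2$ for every $\mathbf A\in\mathcal A$.

## 3. Proposed Computation Scheme

### 3.1. A feedback switch

A *stage* is a memristor in parallel with the fixed conductance $(z_0+1)\sigma_e$, followed by a fixed gain $\gamma>0$. Cascade $t$ stages and give all their memristors the same target $\xi\in\{0,1\}$. The cascade has gain

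$$
P=\prod_{j=1}^t\gamma(\xi+\sigma_eV_j)>0,\qquad V_j=Z_j+z_0+1\ge1 .
$$

Subtracting its output from its input gives the closed-loop gain $S=P/(1+P)$. Although $P$ is imprecise, a suitable $\gamma$ makes it typically exponentially small for $\xi=0$ and exponentially large for $\xi=1$. Then $S$ is close to $\xi$.

Let $s_\xi$ be the mean of $S$ under the target $\xi$. A fixed correction yields the unbiased *switch*

$$
S'=\frac{S-s_0}{s_1-s_0}.
$$

### 3.2. Serial two-step computation

A *cell of accuracy* $\delta\in(0,1]$ consists of $\ell=\lceil\log_2(2/\delta)\rceil$ switches, each of variance at most $\delta^2$. Its gain is

$$
\hat a=-1+\frac{2}{2^\ell-1}\sum_{j=0}^{\ell-1}2^jS_j' .
$$

To store $a\in[-1,1]$, round it at random and without bias to an adjacent point of this grid, and program the corresponding bits.

We use Kashin's representation [14]. There are an absolute constant $C_{\mathrm K}$ and matrices $\mathbf\Phi_n\in\mathbb R^{2n\times n}$ with $\|\mathbf\Phi_n\|_2\le1$ such that every unit vector of $\mathbb R^{1\times n}$ equals $C_{\mathrm K}n^{-1/2}\mathbf a\mathbf\Phi_n$ for some $\mathbf a\in[-1,1]^{2n}$.

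Write $\mathbf A=\sum_i\sigma_i\mathbf u_i^{\mathsf T}\mathbf v_i$ and choose a level $\eta>0$. For each $i$ with $\sigma_i>\eta$, store the Kashin coefficients of $\mathbf u_i$ and $\mathbf v_i$ in cells of accuracy $\delta_i=\eta/\sigma_i$. Let $\hat{\mathbf u}_i,\hat{\mathbf v}_i$ be the realized vectors. The first step computes the scalars $\mathbf b\hat{\mathbf u}_i^{\mathsf T}$, and the second computes

$$
\mathbf c'=\sum_{\sigma_i>\eta}\sigma_i(\mathbf b\hat{\mathbf u}_i^{\mathsf T})\hat{\mathbf v}_i .
$$

This circuit has the form (2) with $\mathbf w^0=\mathbf 0$. All targets lie in $\{0,1\}$, so the magnitude constraint holds.

## 4. General Error Analysis

### 4.1. Error analysis for the proposed scheme

**Lemma 1.** *For each $\delta\in(0,1]$ there is a switch with at most $C(1+\mu^{-1}\ln(1/\delta))$ memristors such that $\mathbb ES'=\xi$ and $\mathsf{Var}\,S'\le\delta^2$ for both values of $\xi$.*

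*Proof.* For $\theta\in(0,1]$ we have $S^2\le P^\theta$ and $(1-S)^2\le P^{-\theta}$. Choose $\gamma$ so that $\mathbb E(\gamma\sigma_eV)^\theta=\mathbb E(\gamma(1+\sigma_eV))^{-\theta}$. Then

$$
\mathbb E(S-\xi)^2\le\omega^{t/2},\qquad
\omega=\mathbb E[V^\theta]\;\mathbb E[(\sigma_e^{-1}+V)^{-\theta}].
$$

The function $\theta\mapsto\mathbb E[V^\theta]\,\mathbb E[(1+V)^{-\theta}]$ equals $1$ at $\theta=0$, where its derivative is $\mathbb E\ln V-\mathbb E\ln(1+V)<0$. Fix $\theta$ at which its value $\omega_0$ is below $1$. Then

$$
\omega\le\min\{\omega_0,\ \sigma_e^\theta\,\mathbb EV^\theta\}\le e^{-c\mu}.
$$

Take the least $t$ with $\omega^{t/2}\le\delta^2/16$. It follows that $|s_\xi-\xi|\le1/4$ and $\mathsf{Var}\,S'\le4\,\mathsf{Var}\,S\le\delta^2$. ∎

**Theorem 2.** *Let $h_i=\ln(e\sigma_i/\eta)$. For every $\mathbf A\in\mathcal A$, the proposed scheme satisfies*

$$
N\le Cn\sum_{\sigma_i>\eta}h_i\Big(1+\frac{h_i}{\mu}\Big),
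\qquad
\mathcal E\le C\sigma_b^2\sum_{i=1}^r\min\{\sigma_i^2,\eta^2\}.
$$

*Proof.* Each retained component uses at most $4n$ cells, each with at most $Ch_i$ switches. Lemma 1 gives the count.

A cell of accuracy $\delta$ is unbiased. Its variance is at most $\delta^2$ from rounding plus $4\delta^2$ from the switches. Hence the vectors $\hat{\mathbf u}_i,\hat{\mathbf v}_i$ are independent and unbiased, with mean squared errors at most $C\delta_i^2$. Therefore

$$
\mathbb E\|\hat{\mathbf u}_i^{\mathsf T}\hat{\mathbf v}_i-\mathbf u_i^{\mathsf T}\mathbf v_i\|_{\mathsf F}^2
=\mathbb E\|\hat{\mathbf u}_i\|^2\,\mathbb E\|\hat{\mathbf v}_i\|^2-1\le C\delta_i^2 .
$$

Multiply by $\sigma_i^2$, sum, and add the truncation error $\sum_{\sigma_i\le\eta}\sigma_i^2$. Finally, for each $\mathbf A$, fix a rounding outcome that does at least as well as the average. ∎

### 4.2. Error analysis for an arbitrary linear circuit

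A circuit *realizes* $\mathbf A$ *within* $\epsilon$ if some admissible $\mathbf g$ gives $\Pr[\|\mathbf F(\mathbf w)-\mathbf A\|_{\mathsf F}\le\epsilon]\ge1/2$. The next theorem says, roughly, that each stored nat costs order $k$ devices if it is to be protected by a noise margin of $e^{C_0\mu k}$.

**Theorem 3.** *There is a constant $C_0\ge1$ with the following property. Let $k=4^L$ for an integer $L\ge1$. Suppose a linear circuit with $N$ memristors realizes every matrix of a finite set $\mathcal P$ within $\epsilon$, and distinct matrices of $\mathcal P$ are at Frobenius distance greater than*

$$
\epsilon\,\exp\!\big(C_0(\mu k+\ln k\,\ln N)\big).
$$

*Then $|\mathcal P|\le5\exp(300N/k)$.*

We will construct a random list of at most $e^{300N/k}$ matrices, without reference to the target, that is likely to contain an approximation of any realized matrix. We begin with some algebra and four lemmas.

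Define the responses

$$
\mathbf X=\mathbf X_0(\mathbf I-\mathbf W\mathbf K_0)^{-1},\quad
\mathbf K=\mathbf K_0(\mathbf I-\mathbf W\mathbf K_0)^{-1},\quad
\mathbf Y=(\mathbf I-\mathbf K_0\mathbf W)^{-1}\mathbf Y_0 .
$$

Bars denote responses at a second setting $\bar{\mathbf w}$, and $\mathbf\Delta=\mathsf{diag}(\bar{\mathbf w}-\mathbf w)$. The resolvent identity gives

$$
\bar{\mathbf K}=\mathbf K+\bar{\mathbf K}\mathbf\Delta\mathbf K=\mathbf K+\mathbf K\mathbf\Delta\bar{\mathbf K},
\tag{3}
$$

$$
\bar{\mathbf X}=\mathbf X(\mathbf I+\mathbf\Delta\bar{\mathbf K}),\qquad
\bar{\mathbf Y}=(\mathbf I+\bar{\mathbf K}\mathbf\Delta)\mathbf Y,\qquad
\bar{\mathbf F}=\mathbf F+\mathbf X\mathbf\Delta\bar{\mathbf Y}.
\tag{4}
$$

In particular, with $\partial_j=\partial/\partial w_j$,

$$
\partial_j\mathbf F=\mathbf X_{\cdot j}\mathbf Y_{j\cdot},\qquad
\partial_j\mathbf X_{\cdot l}=\mathbf X_{\cdot j}K_{jl}.
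\tag{5}
$$

The polynomial $q=\det(\mathbf I-\mathbf W\mathbf K_0)$ is nonzero and *multi-affine*, meaning affine in each $w_j$. The entries of $q\mathbf F$ and $q\mathbf X$, and the functions $q\det\mathbf K_{IJ}$ for $|I|=|J|$, are also multi-affine. Indeed, each is, up to sign, the determinant of a bordering of $\mathbf I-\mathbf W\mathbf K_0$ in which $w_j$ occurs only in row $j$.

If a column $\mathbf X_{\cdot j}$ vanishes identically, then by (5) neither $\mathbf F$ nor $\mathbf X$ depends on $w_j$. We then replace memristor $j$ by one that is driven by $b_1$ and feeds nothing. So we may assume that, almost surely, no column of $\mathbf X$ vanishes.

**Lemma 4.** *Let $t_j$ be independent random variables with densities at most $\phi$ and $\mathbb E|t_j|\le1+|g_j|$.*

*(a) If $f(t)=(\mathbf a_0+t\mathbf a_1)/(d_0+td_1)$ takes values in a Euclidean space, then $\Pr[\|f'(t_j)\|>u\|f(t_j)\|]\le8\phi/u$ for all $u>0$.*

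*(b) Let $p$ be a nonzero multi-affine polynomial in $(t_j)_{j\in U}$, and let $\|p\|$ be the largest modulus of its coefficients. Then, for both signs,*

$$
\mathbb E\big(|p|/\|p\|\big)^{\pm1/4}\le\prod_{j\in U}4\phi(2+|g_j|).
$$

*Proof.* (a) Let $t'$ minimize $\|\mathbf a_0+t\mathbf a_1\|$, and let $t''$ be the root of the denominator. Then

$$
\|f'(t)\|\le\|f(t)\|\big(|t-t'|^{-1}+|t-t''|^{-1}\big),
$$

where a term is omitted if the corresponding affine function is constant. Each term exceeds $u/2$ with probability at most $4\phi/u$.

(b) The positive moment follows from $|p|\le\|p\|\prod_j(1+|t_j|)$. For the negative moment, write $p=p_0+t_jp_1$ and condition on the other variables. If $p_1\ne0$, then with $t'=-p_0/p_1$,

$$
\max\{|p_0|,|p_1|\}\le|p|\Big(1+\frac{1+|t_j|}{|t_j-t'|}\Big).
$$

If $p_1=0$, the factor in parentheses can be replaced by $1$. We have $\mathbb E|t_j-t'|^{-1/2}\le1+4\phi\le5\phi$. By Cauchy–Schwarz, the $1/4$-moment of that factor is therefore at most

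$$
1+(2+|g_j|)^{1/4}(5\phi)^{1/2}\le4\phi(2+|g_j|).
$$

One of the polynomials $p_0,p_1$ has norm $\|p\|$. Induction completes the proof. ∎

Fix a target $\mathbf A$ and an admissible $\mathbf g$, and let $\mathbf w$ be the written setting. Let the *reference* $\bar{\mathbf w}$ be independent and uniform on $[0,1]^N$. For $U\subseteq[N]$, let $\mathbf K^U$ be the response at the hybrid setting that equals $\bar{\mathbf w}$ on $U$ and $\mathbf w$ elsewhere.

Let $\mathbf H$ be the diagonal matrix of the column norms of $\mathbf X(\mathbf w)$. At every setting, replace $(\mathbf X,\mathbf K,\mathbf Y)$ by $(\mathbf X\mathbf H^{-1},\mathbf H\mathbf K\mathbf H^{-1},\mathbf H\mathbf Y)$, always with this same $\mathbf H$. This normalization preserves (3) and (4), and the columns of $\mathbf X$ at $\mathbf w$ become unit vectors. Put

$$
\Lambda=1000N^2\phi,\qquad
\Psi(x)=C_1x\big(\mu+\ln(N/x)\big),\qquad \Psi(0)=0 .
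$$

The function $\Psi$ is concave and increasing on $[0,N]$.

**Lemma 5.** *If $C_1$ is large enough, the following hold with probability at least $0.9$. For all $j,l$,*

$$
|K_{jl}|\le\Lambda,\qquad |\Delta_{jj}|\le\Lambda,\qquad
\|\mathbf Y_{j\cdot}\|\le\Lambda\|\mathbf F-\mathbf A\|_{\mathsf F}.
\tag{6}
$$

*For all $U\subseteq[N]$ and $t\le|U|$,*

$$
\text{the $t$ largest singular values of }\mathbf K^U_{UU}\text{ have product at most }e^{\Psi(|U|)}\Lambda^{2t}.
\tag{7}
$$

*Proof.* By (5), the normalized $|K_{jl}|$ equals the ratio $\|\partial_j\mathbf X_{\cdot l}\|/\|\mathbf X_{\cdot l}\|$ for the original responses. The normalized $\|\mathbf Y_{j\cdot}\|$ equals $\|\partial_j(\mathbf F-\mathbf A)\|_{\mathsf F}$. Apply Lemma 4(a) conditionally on the other conductances. Apply Markov's inequality to $\Delta_{jj}$, using $\mathbb E|\Delta_{jj}|\le\sqrt N+2$. A union bound shows that (6) fails with probability below $0.02$.

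Now fix $U$ with $|U|=u\ge1$, and fix $I,J\subseteq U$ of equal size. Condition on the conductances outside $U$. Since $\sum_jg_j^2\le N$, the AM–GM inequality bounds the product in Lemma 4(b) by

$$
\big(4\phi(2+\sqrt{N/u})\big)^u\le(12\phi N/u)^u .
$$

Consider either $q$ or the unnormalized $q\det\mathbf K_{IJ}$, as a polynomial in the variables of $U$. If it is nonzero, the ratio of its absolute values at the hybrid setting and at $\mathbf w$, taken in either order, has $1/8$-moment at most $(12\phi N/u)^u$ by Cauchy–Schwarz. Markov's inequality then gives

$$
|\det\mathbf K^U_{IJ}|\le e^{\Psi(u)}|\det\mathbf K_{IJ}|
\tag{8}
$$

except with probability $2(12\phi N/u)^ue^{-\Psi(u)/16}$. If $q\det\mathbf K_{IJ}$ is the zero polynomial, (8) is trivial. The normalization multiplies both sides of (8) by the same factor.

There are at most $(4eN/u)^u$ triples $(U,I,J)$ with $|U|=u$. For large $C_1$, the total failure probability is thus at most $2\sum_{u\ge1}100^{-u}<0.03$.

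By (6) and (8), every $t\times t$ minor of $\mathbf K^U_{UU}$ is at most $e^{\Psi(u)}(N\Lambda)^t$ in modulus. The product in (7) is the spectral norm of the matrix of these minors, which has at most $N^t$ rows and columns. Since $N^2\le\Lambda$, (7) follows. ∎

Call $(\mathbf w,\bar{\mathbf w})$ *typical* if (6) and (7) hold. Independently of this pair, give every row $j$ a random level $\nu_j$ and every column $l$ a random level $\nu'_l$. These $2N$ levels are i.i.d. on $\{0,\dots,L\}$ with $\Pr[\nu\le i]=4^i/k$. Define

$$
s=N/k,\qquad h=C_1\mu k,\qquad
a_0=h+\ln\Lambda,\qquad a_{i+1}=a_i+2^{-i}h+6\ln\Lambda .
$$

Among all pairs of index sets of equal size, let $(I,J)$ maximize the score

$$
\Omega(I,J)=\ln|\det\bar{\mathbf K}_{IJ}|-\sum_{j\in I}a_{\nu_j}-\sum_{l\in J}a_{\nu'_l}.
$$

The empty pair has score $0$, and ties are broken by a fixed rule. For any pair with $\bar{\mathbf K}_{IJ}$ invertible, put

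$$
\hat{\mathbf F}(I,J)=\bar{\mathbf F}-\bar{\mathbf X}_{\cdot J}\,(\bar{\mathbf K}_{IJ})^{-1}\,\bar{\mathbf Y}_{I\cdot}.
\tag{9}
$$

The normalization cancels in (9). Hence $\hat{\mathbf F}(I,J)$ depends only on the circuit, the reference and the pair $(I,J)$.

**Lemma 6.** *If $(\mathbf w,\bar{\mathbf w})$ is typical, the maximizer satisfies $|I|=|J|\le s$ and*

$$
\|\hat{\mathbf F}(I,J)-\mathbf A\|_{\mathsf F}\le\Gamma\,\|\mathbf F-\mathbf A\|_{\mathsf F},
\qquad \Gamma=\Lambda^4e^{2a_L}.
$$

*Proof.* A $t\times t$ minor is bounded by the product of the $t$ largest singular values. So (7) with $U=[N]$ gives

$$
0\le\Omega(I,J)\le\Psi(N)+2|J|(\ln\Lambda-a_0)=C_1\mu N-2h|J| .
$$

This proves the size bound.

Let $\mathbf G$ be the $N\times N$ matrix that has $(\bar{\mathbf K}_{IJ})^{-1}$ in rows $J$ and columns $I$, and zeros elsewhere. By Cramer's rule and the Schur determinant formula, a local change of $(I,J)$ multiplies $|\det\bar{\mathbf K}_{IJ}|$ by the following factor.

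| Change | Factor |
|---|---|
| Delete row $j$ and column $l$ | $\lvert G_{lj}\rvert$ |
| Replace column $l$ by $l'\notin J$ | $\lvert(\mathbf G\bar{\mathbf K})_{ll'}\rvert$ |
| Replace row $j$ by $j'\notin I$ | $\lvert(\bar{\mathbf K}\mathbf G)_{j'j}\rvert$ |
| Add row $j\notin I$ and column $l\notin J$ | $\lvert(\bar{\mathbf K}-\bar{\mathbf K}\mathbf G\bar{\mathbf K})_{jl}\rvert$ |

All other entries of these four matrices are $0$ or $1$. None of the changes can increase the score. Hence

$$
|G_{lj}|\le e^{-a_{\nu_j}-a_{\nu'_l}},
\tag{10}
$$

and the entries of the other three matrices are at most $e^{2a_L}$ in modulus.

Substituting (4) into (9) gives $\hat{\mathbf F}-\mathbf F=\mathbf X\mathbf\Theta\mathbf Y$, where

$$
\mathbf\Theta=\mathbf\Delta+\mathbf\Delta(\bar{\mathbf K}-\bar{\mathbf K}\mathbf G\bar{\mathbf K})\mathbf\Delta-\mathbf G-\mathbf\Delta\bar{\mathbf K}\mathbf G-\mathbf G\bar{\mathbf K}\mathbf\Delta .
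$$

The entries of $\mathbf\Theta$ are at most $5\Lambda^2e^{2a_L}$ in modulus. The columns of $\mathbf X$ are unit vectors, so (6) yields

$$
\|\hat{\mathbf F}-\mathbf F\|_{\mathsf F}\le5N^2\Lambda^3e^{2a_L}\|\mathbf F-\mathbf A\|_{\mathsf F}.
$$

The triangle inequality finishes the proof. ∎

Counting all pairs of size at most $s$ would already give Theorem 3 with an extra factor $\ln k$ in the exponent. The levels remove this factor. A pivot has many nearly equivalent substitutes, so the maximizer can mostly use the few indices of low level.

**Lemma 7.** *For every typical $(\mathbf w,\bar{\mathbf w})$, taking the expectation over the levels,*

$$
\mathbb E\Big[\sum_{j\in I}\nu_j+\sum_{l\in J}\nu'_l\Big]\le12s .
$$

*Proof.* For each column $l$, define

$$
\vartheta_l=\max_{(I',J'):\,l\in J'}\big(\Omega(I',J')+a_{\nu'_l}\big)-\max_{(I',J'):\,l\notin J'}\Omega(I',J').
$$

This quantity, which may be $-\infty$, does not depend on $\nu'_l$. If $a_{\nu'_l}<\vartheta_l$, then $l\in J$. If $l\in J$, then $a_{\nu'_l}\le\vartheta_l$.

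Fix $0\le i<L$, and put

$$
U=\{l:\vartheta_l>a_i\},\qquad J_i=\{l\in J:\nu'_l>i\}\subseteq U .
$$

By Lemma 6 and independence,

$$
s\ge\mathbb E|J|\ge\sum_l\Pr[\vartheta_l>a_i,\ \nu'_l\le i]=\frac{4^i}{k}\,\mathbb E|U| .
$$

Thus $\mathbb E|U|\le4^{-i}N$.

We next show that $t=|J_i|$ satisfies

$$
t\le\Psi(|U|)/\tau,\qquad \tau=2^{-i}h .
\tag{11}
$$

Assume $t\ge1$, and let $\mathbf T$ consist of the rows of $\mathbf G\bar{\mathbf K}$ indexed by $J_i$. The columns of $\mathbf T$ indexed by $J_i$ form an identity matrix, and those indexed by $J\setminus J_i$ vanish.

Let $l\in J_i$ and $l'\notin U\cup J$. Replacing $l$ by $l'$ in the maximizer shows that

$$
a_i\ge\vartheta_{l'}\ge\ln|T_{ll'}|+a_{\nu'_l}\ge\ln|T_{ll'}|+a_{i+1}.
$$

Consequently, every entry of $\mathbf T$ outside the columns $U$ has modulus at most $e^{a_i-a_{i+1}}=\Lambda^{-6}e^{-\tau}$.

By (3), $\mathbf T(\mathbf I-\mathbf\Delta\mathbf K)=(\mathbf G\mathbf K)_{J_i\cdot}$. Restricting to the columns $U$ gives

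$$
\mathbf T_{\cdot U}(\mathbf I-\mathbf\Delta\mathbf K)_{UU}=\mathbf R,
\qquad
\mathbf R=(\mathbf G\mathbf K)_{J_iU}+\mathbf T_{\cdot U^c}(\mathbf\Delta\mathbf K)_{U^cU}.
$$

By (6) and (10), the entries of $\mathbf R$ are at most $2N\Lambda^{-4}e^{-\tau}$ in modulus. Hence $\|\mathbf R\|_2\le\frac12\Lambda^{-3}e^{-\tau}$.

Apply (3) to $\mathbf w$ and the hybrid setting for $U$. It shows that the inverse of $(\mathbf I-\mathbf\Delta\mathbf K)_{UU}$ is $\mathbf I+\mathbf\Delta_{UU}\mathbf K^U_{UU}$. Therefore

$$
\mathbf T_{\cdot U}-\mathbf R=\mathbf R\,\mathbf\Delta_{UU}\,\mathbf K^U_{UU}.
$$

The matrix $\mathbf T_{\cdot U}$ contains a $t\times t$ identity, so the $t$-th singular value of the left side is at least $1/2$. The $t$-th singular value of $\mathbf K^U_{UU}$ is then at least $\Lambda^2e^\tau$. Comparison with (7) proves (11).

Jensen's inequality and $\mu\ge1$ now give

$$
\mathbb E|J_i|\le\frac{2^i\,\Psi(4^{-i}N)}{h}\le s\,(1+2i)\,2^{-i}.
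$$

Since $\sum_{l\in J}\nu'_l=\sum_i|J_i|$, the column levels have expected sum at most $6s$. The transposed argument, using $\bar{\mathbf K}\mathbf G$ and the second identity in (3), gives the same bound for the rows. ∎

*Proof of Theorem 3.* Let $\Xi=\sum_j8^{-\nu_j}+\sum_l8^{-\nu'_l}$. Then $\mathbb E\Xi\le2N\sum_i(4^i/k)8^{-i}\le4s$.

If $\Xi>40s$, let the list $\mathcal L$ be empty. Otherwise, let it contain the matrices (9) for all pairs with an invertible block and total level at most $120s$. Give each pair the weight $8^{-\text{total level}}$. The sum of these weights over all pairs of subsets is $\prod_j(1+8^{-\nu_j})\prod_l(1+8^{-\nu'_l})\le e^\Xi$. Hence

$$
|\mathcal L|\le8^{120s}e^{40s}\le e^{300s}.
$$

The list depends only on the circuit, the reference and the levels.

Fix $\mathbf A\in\mathcal P$ and a program that realizes it within $\epsilon$. By Lemmas 5 and 7 and Markov's inequality, each of the following events has probability at most $0.1$:

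- the pair $(\mathbf w,\bar{\mathbf w})$ is not typical;
- the pair is typical, but the maximizer has total level above $120s$;
- $\Xi>40s$.

Also, $\|\mathbf F-\mathbf A\|_{\mathsf F}>\epsilon$ has probability at most $0.5$. By Lemma 6, $\mathcal L$ therefore contains a matrix within $\Gamma\epsilon$ of $\mathbf A$ with probability at least $0.2$.

We have $a_L\le3h+(6L+1)\ln\Lambda$, $\ln\Lambda\le C(\mu+\ln N)$ and $L\le k$. Hence, for a suitable $C_0$,

$$
\ln(2\Gamma)\le C_0(\mu k+\ln k\ln N).
$$

Each member of $\mathcal L$ is then within $\Gamma\epsilon$ of at most one member of $\mathcal P$. Taking expectations gives $0.2|\mathcal P|\le e^{300s}$. ∎

### 4.3. The optimal number of memristors

**Lemma 8.** *There is an absolute constant $c_0>0$ with the following property. For $d\le r$ and $0<\delta\le c_0$, the class $\mathcal A$ contains a set $\mathcal P$ with pairwise distances greater than $\delta\sigma_d\sqrt d$ and*

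$$
\ln|\mathcal P|\ge\frac{nd}{6}\ln\frac{c_0}{\delta}.
$$

*Proof.* Let $d'=\min\{d,\lfloor n/2\rfloor\}\ge d/3$. By the metric entropy bound for Grassmannians [15], there are at least $(c/\delta)^{d'(n-d')}$ orthogonal projections of rank $d'$ on $\mathbb R^n$ with pairwise Frobenius distances above $4\delta\sqrt{d'}$, where $c$ is absolute.

Write each projection as $\mathbf Q^{\mathsf T}\mathbf Q$, where $\mathbf Q$ has $d'$ orthonormal rows. These matrices $\mathbf Q$ have pairwise distances above $2\delta\sqrt{d'}\ge\delta\sqrt d$. Extend each to $r$ orthonormal rows, multiply row $i$ by $\sigma_i$, and append $m-r$ zero rows. ∎

**Theorem 9 (square-root law).** *Let $B_i=\ln(\sigma_i/\epsilon)$ and $B_0=C_2(\mu+\ln n\cdot\ln\ln8n)$, where $C_2$ is a sufficiently large constant.*

*(a) If $d\le r$ and $B_d\ge B_0$, then $N^\star(\epsilon)\ge c\,nd\,B_d^2/\mu$.*

*(b) If $B_r\ge B_0$, then $N^\star(\epsilon)\le C\,(n/\mu)\sum_{i=1}^rB_i^2$.*

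*(c) Put $B_*=B_0+\ln(\sigma_1/\sigma_r)$. If $B_1\ge2B_*$, then $N^\star(\epsilon)=\Theta(nrB_1^2/\mu)$. If $N\ge CnrB_*^2/\mu$, then*

$$
\mathcal E^\star(N)=\sigma_b^2\sigma_1^2\exp\!\left(-\Theta\Big(\sqrt{\frac{\mu N}{nr}}\Big)\right).
$$

*All implied constants depend only on the law of $Z$.*

*Proof.* (a) Write $B=B_d$, and consider a circuit with $N$ memristors that attains error $\sigma_b^2\epsilon^2$ on $\mathcal A$. By Markov's inequality, it realizes every $\mathbf A\in\mathcal A$ within $2\epsilon$. We may assume $N\le ndB^2$, so that $\ln N\le2\ln(nB)$.

Let $k$ be the largest power of $4$ not exceeding $B/(8C_0\mu)$. For large $C_2$, the hypothesis $B\ge B_0$ gives $4\le k\le B$ and

$$
C_0(\mu k+\ln k\ln N)\le\frac B8+2C_0\ln B\,\ln(nB)\le\frac B4 .
$$

Lemma 8 with $\delta=e^{-B/2}$ gives a set $\mathcal P$ with $\ln|\mathcal P|\ge ndB/24$. Its pairwise distances exceed $\epsilon e^{B/2}\ge2\epsilon e^{B/4}$. By Theorem 3,

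$$
\frac{ndB}{24}\le\ln5+\frac{300N}{k}.
$$

Since $k\ge B/(32C_0\mu)$, the claim follows.

(b) Apply Theorem 2 with $\eta=\epsilon/\sqrt{Cr}$. The hypothesis gives $\mu\le h_i\le2B_i$ for every $i$.

(c) If $B_1\ge2B_*$, then $B_0\le B_1/2\le B_i\le B_1$ for every $i$. Parts (a) and (b) give the first statement. Solving these two bounds for $B_1$ gives the second. ∎

*Remark (Gaussian noise).* For Gaussian $Z$, the pole of $S$ makes its mean square infinite. Define $N^\star$ instead by the requirement $\Pr[\|\mathbf F-\mathbf A\|_{\mathsf F}\le\epsilon]\ge3/4$. Then $N^\star=\Theta(nrB_1^2/\mu)$ still holds for $B_1\ge2B_*$, and the proof of the lower bound is unchanged.

For the upper bound, omit the parallel conductance and the bias correction, so that $V=Z$. Repeat the computation of Lemma 1 with absolute values and $\theta\le1/2$. The moment $\mathbb E|a+Z|^{-\theta}$ decreases in $a\ge0$ and is $\mathcal O(a^{-\theta})$, and $\mathbb E\ln|1+Z|>\mathbb E\ln|Z|$. So again $\omega\le e^{-c\mu}$, and Markov's inequality gives

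$$
\Pr[|S-\xi|>\delta]\le(2/\delta)^\theta\omega^{t/2}.
$$

Use $\delta=e^{-2B_1}$ in every cell and round to the nearest grid point. With $t=\mathcal O(B_1/\mu)$, all $\mathcal O(nrB_1)$ switches are $\delta$-accurate with probability at least $3/4$. On that event, $\|\mathbf F-\mathbf A\|_{\mathsf F}\le Cr\sigma_1\delta\le\epsilon$.

## 5. Asymptotic Analysis for the Harmonic Singular-Value Profile

### 5.1. Asymptotic error analysis

We return to the setting of [1], where $m=n$, $\sigma_i=\lambda/i$, and the budget is $N=n^2$.

**Proposition 10.** *Fix the noise and constants $\alpha,c_2\in(0,1]$, and let $r=\lceil c_2n^\alpha\rceil$. As $n\to\infty$,*

$$
\frac{\mathcal E^\star(n^2)}{\sigma_b^2\lambda^2}=
\begin{cases}
\exp\!\big(-\Theta(n^{(1-\alpha)/2})\big),&0<\alpha<1,\\[2pt]
\Theta(1/n),&\alpha=1 .
\end{cases}
$$

*The implied constants may depend on the noise, $\alpha$ and $c_2$.*

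*Proof.* For $\alpha<1$, we have $N/(nr)=\Theta(n^{1-\alpha})$ and $B_*=\mathcal O(\ln n\ln\ln n)$. Theorem 9(c) applies.

Let $\alpha=1$. For the upper bound, apply Theorem 2 with $\eta=\lambda/(c'n)$. Since $\sum_{i<x}\ln^2(ex/i)\le5x$, the scheme uses at most $Cc'n^2$ memristors. This is at most $n^2$ for a small constant $c'$. The error is at most $C\sigma_b^2n\eta^2=\mathcal O(\sigma_b^2\lambda^2/n)$.

For the lower bound, take $\mathcal P$ from Lemma 8 with $d=r$. Suppose a circuit attains error $\sigma_b^2\epsilon^2$ with $4\epsilon\le\delta\lambda/\sqrt r$. Then a uniformly chosen $\mathbf A\in\mathcal P$ can be recovered from $\mathbf w$ with probability at least $1/2$.

We have $\mathbb E\|\mathbf w\|^2\le2N$, so $\mathbf w$ has differential entropy at most $\frac N2\ln(4\pi e)$. The noise vector has differential entropy at least $-N\ln\phi$. Fano's inequality therefore gives

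$$
\tfrac12\ln|\mathcal P|-\ln2\le I(\mathbf A;\mathbf w)\le C\mu N .
\tag{12}
$$

Since $nr\ge c_2N$, this fails when $\delta$ is a sufficiently small constant. Hence $\epsilon^2=\Omega(\lambda^2/n)$. ∎

For $\lambda=\Theta(n)$, the optimal error is thus $\Theta(n)$ when $\alpha=1$, and it tends to zero faster than every power of $n$ when $\alpha<1$. The bounds of [1] grow at least as fast as $n^{3/2}$. The improvement uses the same number of memristors and the same magnitude constraint, but a richer exact periphery.

Inequality (12) is the information-theoretic bound mentioned in the introduction, and it holds for any read-out. For $\alpha<1$ it would allow an error as small as $\exp(-\Theta(n^{1-\alpha}))$. Theorem 3 shows that no linear circuit reaches this.

### 5.2. A numerical example

Let the write error be uniform on $[-0.05,0.05]$. Use $t=8$ stages with $\gamma=(0.05\cdot0.95)^{-1/2}$, omitting the parallel conductance and the bias correction. For every noise realization, $|P|\le19^{-4}$ when $\xi=0$ and $P\ge19^4$ when $\xi=1$. Hence $|S-\xi|<7.7\times10^{-6}$.

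Sixteen such switches with binary weights use $128$ memristors. They store any number in $[0,1]$ with worst-case error below $1.6\times10^{-5}$. Plain averaging needs more than $3\times10^6$ memristors to reach this value in root mean square.
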